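# A Sharp Threshold for Stochastic Streaming Gradients with Data-Dependent Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of i.i.d. observations is cut into batches before a streaming gradient method uses it, and the cuts may depend on the data. We find the threshold at which dimension-free convergence guarantees fail under this dependence. The objective is smooth and $\mu$-strongly convex, the sample losses have curvature in $[-m,C_l]$ with $0<m\le C_l$, the gradient noise has a fourth moment, and the batch sizes lie in a finite set $\mathcal A$. The threshold is $\mathcal K=\sum_{n\in\mathcal A}\chi^n=1$, where $\chi$ is explicit and equals $(1-\mu^2/C_l^2)^{1/2}$ when $m=C_l$. If $\mathcal K<1$ and the learning rate is proportional to the batch size, the averaged estimate attains the Cramér–Rao bound simultaneously over all ways of cutting the stream. If $\mathcal K>1$, we construct smooth non-convex i.i.d. losses, in very high dimension, on which cuts chosen with knowledge of future data drive the iterates and their average to distance $\exp(cN^{1-\alpha})$ from the optimum after $N$ observations. This holds for every learning rate of order $t^{-\alpha}$, $\alpha\in(1/2,1)$, that is determined by the batch sizes. No observation is altered, dropped or reordered.

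*Keywords:* stochastic approximation, streaming data, data-dependent batch sizes, Polyak–Ruppert averaging, lower bounds

## 1. Introduction

Stochastic approximation (Robbins and Monro, 1951) becomes statistically efficient when its iterates are averaged (Ruppert, 1988; Polyak and Juditsky, 1992). Bach and Moulines (2011) made this non-asymptotic and dimension-free. Godichon-Baggioni et al. (2023) extended their bounds to batches of deterministic sizes $n_t$, with learning rates $C_\gamma n_t^\beta t^{-\alpha}$. In their preprint, they recommend $(\alpha,\beta)=(2/3,1/3)$ as robust to the stream. After Corollary 2 they also suggest, without proof, that the analysis extends to random sizes lying between two power laws. They do not specify how these sizes may depend on the data.

We ask how far this extension can go when the sizes are bounded. If the sizes are independent of the data, one can condition on them. Section 2 treats cuts at stopping times: every $\beta<1$ is then inconsistent on a one-dimensional example, while a learning rate proportional to $n_t$ remains efficient. Section 3 contains the main result, which concerns cuts chosen with knowledge of the whole stream. For the proportional rate, moving one cut changes the iterate only by the square of the step size. These changes can nevertheless be combined to make the method diverge, and in the dimension-free setting this is possible exactly when $\mathcal K>1$. Section 4 evaluates the threshold, and Section 6 gives the proofs.

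The bias of a mean taken at a stopping time is classical (Chow and Robbins, 1965), as is the absence of bias in the corresponding sum (Wald, 1944). Section 2 rests on these two facts. Byrd et al. (2012) let the optimizer select its own sample sizes. Recent work studies data-dependent termination (Aolaritei et al., 2026) and the efficiency of averaging (Suvorikova et al., 2026), both with fixed batch sizes. Analyses of stale gradients assume independence between a loss and the point where it is evaluated (see Leblond et al., 2018), which cuts that look ahead destroy. Shumailov et al. (2021) attack stochastic gradient training by reordering clean data, a power that our adversary lacks. We know of no earlier threshold for the choice of cuts alone.

Our example borrows two ideas from lower bounds on generalization. One is the use of exponentially many independent directions (Feldman, 2016). The other is storing information in the iterate and decoding it through the gradient (Amir et al., 2021; Schliserman et al., 2025). The number of ways to cut is counted as in Shannon (1948), and its competition with a large-deviation probability is that of a branching random walk (Biggins, 1976).

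### 1.1. Strongly Convex Objectives

Let $l_1,l_2,\dots$ be i.i.d. differentiable random functions on $\mathbb R^d$, with $L=\mathbb E[l_1]$ and $\nabla L=\mathbb E[\nabla l_1]$. We assume that $L$ is $\mu$-strongly convex, so that
$$\langle\nabla L(\theta)-\nabla L(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2, \tag{1}$$
and we denote its minimizer by $\theta^*$. We write $\mathcal F_i=\sigma(l_1,\dots,l_i)$ and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

### 1.2. Problem Formulation

Fix a finite set $\mathcal A$ of positive integers, with $b=\max\mathcal A$, and fix $\alpha\in(1/2,1)$. A *schedule* is a sequence $\mathbf n=(n_t)_{t\ge1}$ in $\mathcal A$. Its *cuts* are $N_0=0$ and $N_t=n_1+\dots+n_t$. From a deterministic $\theta_0$, the stochastic streaming gradient (SSG) and its average (ASSG) are
$$\theta_t=\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{i=N_{t-1}+1}^{N_t}\nabla l_i(\theta_{t-1}), \tag{2}$$
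$$\bar\theta_t=\frac1{N_t}\sum_{s=1}^tn_s\theta_{s-1}. \tag{3}$$
We compare schedules at equal sample size: $\theta_{[N]}$ and $\bar\theta_{[N]}$ denote (2) and (3) at the last $t$ with $N_t\le N$. A random schedule is *non-anticipating* if every $N_t$ is a stopping time for $(\mathcal F_i)$.

## 2. Non-Anticipating Streaming-Batches

We use the following assumptions.

**Assumption A1.** There are $C_l>\mu$ and $m\in(0,C_l]$ such that, almost surely, $\nabla l_1$ is $C_l$-Lipschitz and $\langle\nabla l_1(\theta)-\nabla l_1(\theta'),\theta-\theta'\rangle\ge-m\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

**Assumption A2.** $\mathbb E\|\nabla l_1(\theta^*)\|^4\le\tau^4$.

**Assumption A3.** $L$ is twice differentiable and $\nabla^2L$ is $C_\delta$-Lipschitz.

Assumption A1 holds almost surely, so it is stronger than the moment condition of Godichon-Baggioni et al. (2023). In particular, our examples satisfy their assumptions on the losses.

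Let $\Sigma$ be the covariance of $\nabla l_1(\theta^*)$ and let $\Lambda=\operatorname{Tr}(\nabla^2L(\theta^*)^{-1}\Sigma\nabla^2L(\theta^*)^{-1})$. Following those authors, we call $\Lambda/N$ the Cramér–Rao bound. The letters $c,C$ denote positive constants that may depend on $\mu,m,C_l,C_\delta,\tau,\alpha,\mathcal A$, $\|\theta_0-\theta^*\|$ and the constants of the learning rate. They never depend on $d$ or $N$.

Let $\theta^\circ_N$ and $\bar\theta^\circ_N$ be (2) and (3) for $n_t=1$ and $\gamma_t=C_\gamma t^{-\alpha}$. We use one published result (Godichon-Baggioni et al., 2023, Corollaries 1 and 3 with $C_\rho=1$, following Bach and Moulines, 2011). Under A1–A3,
$$\|\theta^\circ_N-\theta^*\|_2\le CN^{-\alpha/2},\qquad\|\bar\theta^\circ_N-\theta^*\|_2\le\sqrt{\Lambda/N}+C\big(N^{-\alpha}+N^{\alpha/2-1}\big). \tag{4}$$

**Proposition 1** (Inconsistency for $\beta<1$)**.** *Let $a\in\mathcal A$ with $a<b$, and let $\gamma_t=C_\gamma n_t^\beta t^{-\alpha}$ with $\beta\in[0,1)$. Take $d=1$ and $l_i(\theta)=\mu\theta^2/2+\xi_i\theta$ with $\xi_i\sim\mathcal N(0,\sigma^2)$, so that $\theta^*=0$. Close each batch after $a$ observations if their $\xi_i$ have a positive sum, and after $b$ observations otherwise. Then $\theta_t$ and $\bar\theta_t$ converge in quadratic mean to*
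$$\theta_\infty=-\frac\sigma\mu\sqrt{\frac{2a}\pi}\;\frac{a^{\beta-1}-b^{\beta-1}}{a^\beta+b^\beta}\ne0.$$

The remedy is to give every observation nearly the same weight, whichever batch it falls in:
$$\gamma_t=C_\gamma\,n_t\,N_t^{-\alpha}. \tag{5}$$

**Theorem 1.** *Under A1–A3 and with the learning rate (5), every non-anticipating schedule satisfies, for $N\ge b$,*
$$\|\theta_{[N]}-\theta^*\|_2\le CN^{-\alpha/2},\qquad\|\bar\theta_{[N]}-\theta^*\|_2\le\sqrt{\Lambda/N}+C\big(N^{-\alpha}+N^{\alpha/2-1}\big). \tag{6}$$

## 3. Arbitrary Streaming-Batches

We now let the cuts depend on all the data. Define
$$\chi=\Big(1+\frac\mu m\Big)^{\frac m{C_l+m}}\Big(1-\frac\mu{C_l}\Big)^{\frac{C_l}{C_l+m}}\in(0,1),\qquad\mathcal K=\sum_{n\in\mathcal A}\chi^n. \tag{7}$$
The number $\chi^n$ is the Chernoff bound on the probability that $n$ losses have non-positive total curvature along a trajectory. The condition $\mathcal K<1$ says that this probability decays faster than the number of schedules grows.

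**Theorem 2.** *Assume A1–A3 and use the learning rate (5). If $\mathcal K<1$, then for $N\ge b$,*
$$\Big\|\sup_{\mathbf n}\|\theta_{[N]}-\theta^*\|\Big\|_2\le CN^{-\alpha/2},\qquad\Big\|\sup_{\mathbf n}\|\bar\theta_{[N]}-\theta^*\|\Big\|_2\le\sqrt{\Lambda/N}+C\big(N^{-\alpha}+N^{\alpha/2-1}\big),$$
*where the suprema run over all schedules. If $\mathcal K=1$, the first left-hand side is at most $C$.*

The supremum is inside the expectation, so Theorem 2 covers every rule for choosing the cuts. The rates are those of (4).

For the converse, we allow any learning rate $\gamma_t=\gamma_t(n_1,\dots,n_t)$ such that
$$c_1N_t^{-\alpha}\le\gamma_t/n_t\le c_2N_t^{-\alpha} \tag{8}$$
for some $c_1,c_2>0$. This includes (5). Since $t\le N_t\le bt$, it also includes $C_\gamma n_t^\beta t^{-\alpha}$ for every $\beta$.

**Theorem 3.** *Suppose $\mathcal K>1$. There are $c>0$ and $N_*$, depending only on $\mu,m,C_l,\mathcal A,\alpha,c_1,c_2$, with the following property. For every $N\ge N_*$, there are a dimension $d$ and i.i.d. $C^\infty$ losses satisfying A1 with*
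$$L(\theta)=\tfrac\mu2\|\theta\|^2,\qquad\|\nabla l_1(\theta^*)\|\le C_l/N\quad\text{a.s.}$$
*Started at $\theta_0=\theta^*$, every learning rate satisfying (8) gives*
$$\mathbb P\Big(\text{some schedule has }\min\big\{\|\theta_{[N]}-\theta^*\|,\|\bar\theta_{[N]}-\theta^*\|\big\}\ge e^{cN^{1-\alpha}}\Big)\ge1-\frac1N. \tag{9}$$

Thus, for the rate (5), the worst-case mean squared error over schedules is bounded uniformly in $d$ and $N$ on the class A1–A3 if and only if $\mathcal K\le1$. The example has a perfectly conditioned objective and vanishing noise at the optimum. Its dimension is large, with $\log d=O(N^6\log N)$, and its schedule looks ahead by order $N$ observations. In infinite dimension, a single stream suffices.

**Corollary 1** (Divergence on one stream)**.** *Suppose $\mathcal K>1$ and (8) holds. There are i.i.d. losses on $\ell^2$ satisfying A1–A3, with $L(\theta)=\frac\mu2\|\theta\|^2$, and a data-dependent schedule such that, from $\theta_0=\theta^*$, almost surely $\limsup_t\|\theta_t\|=\limsup_t\|\bar\theta_t\|=\infty$.*

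Theorem 2 also gives a defence.

**Corollary 2** (Merging batches)**.** *Assume A1–A3. Merge consecutive batches until they contain at least $a$ observations, and apply (2), (3) and (5) to the merged batches. If $a>2(C_l/\mu)^2\log b$, the bounds of Theorem 2 for $\mathcal K<1$ hold for $N\ge a+b$, with $C$ also depending on $a$.*

## 4. Illustrations

Take $m=C_l$, so that A1 only asks for Lipschitz gradients and $\chi=(1-\mu^2/C_l^2)^{1/2}$. Suppose the only freedom is whether each batch receives one extra observation. Solving $\mathcal K=1$ gives the following values.

| $\mathcal A$ | $\{1,2\}$ | $\{8,9\}$ | $\{64,65\}$ | $\{128,129\}$ |
|---|---|---|---|---|
| critical $C_l/\mu$ | 1.272 | 2.576 | 6.858 | 9.654 |

The first entry is the square root of the golden ratio. For $\mathcal A=\{a,a+1\}$, the critical batch size is asymptotic to $2\log2\,(C_l/\mu)^2$ as $C_l/\mu\to\infty$.

As $m\downarrow0$, we have $\chi\to1-\mu/C_l$. Hence, if $\sum_{n\in\mathcal A}(1-\mu/C_l)^n>1$, an arbitrarily small amount of non-convexity allows divergence. If this sum is below one, Theorem 2 applies to all convex losses satisfying A1–A3.

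## 5. Conclusion

For bounded batch sizes, dimension-free streaming guarantees extend to stopping times under the proportional rate (5). They extend to all data-dependent cuts when $\mathcal K<1$, and fail for every learning rate satisfying (8) when $\mathcal K>1$.

We have not determined whether efficiency holds at $\mathcal K=1$, or what happens above the threshold for exactly convex losses. The smallest dimension that allows divergence is also open, as is the case of unbounded batch sizes.

## 6. Proofs

Three auxiliary facts are proved in Appendix A.

### 6.1. Proofs for Section 2

*Proof of Proposition 1.* Let $S_t$ be the sum of the $\xi_i$ in batch $t$. The pairs $(n_t,S_t)$ are i.i.d. Hence (2) is the unit-batch recursion, with rate $C_\gamma t^{-\alpha}$, for the losses $\mu n_t^\beta\theta^2/2+n_t^{\beta-1}S_t\theta$. These satisfy A1–A3 with suitable constants. Their mean is minimized at $-\mathbb E[n_1^{\beta-1}S_1]/(\mu\mathbb E[n_1^\beta])$, and
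$$\mathbb E[n_1^\beta]=\frac{a^\beta+b^\beta}2,\qquad\mathbb E[n_1^{\beta-1}S_1]=(a^{\beta-1}-b^{\beta-1})\,\sigma\sqrt{\frac a{2\pi}}.$$
So (4) gives $\theta_t\to\theta_\infty$ in quadratic mean. Finally, $|\bar\theta_t-\theta_\infty|\le(b/t)\sum_{s<t}|\theta_s-\theta_\infty|$. □

Theorems 1 and 2 share one argument. Let $\mathcal S$ be either a single non-anticipating schedule or the set of all schedules. Put $\eta_i=C_\gamma i^{-\alpha}$. Under (5), the batch $(j,j']$ applies the map
$$\Psi_{j,j'}(\theta)=\theta-\eta_{j'}\sum_{j<i\le j'}\nabla l_i(\theta).$$

Fix $j\ge1$ and two $\mathcal F_j$-measurable points $x,x'$. For a schedule in $\mathcal S$ with a cut at $j$, run its later batches from both points. For $i>j$, let $y_i,y_i'$ be the two points at which $l_i$ is evaluated, and set
$$\kappa_i=\frac{\langle\nabla l_i(y_i)-\nabla l_i(y_i'),y_i-y_i'\rangle}{\|y_i-y_i'\|^2},$$
with $\kappa_i=\mu$ if $y_i=y_i'$.

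For a deterministic or non-anticipating schedule, $y_i$ and $y_i'$ are $\mathcal F_{i-1}$-measurable. Thus $\kappa_i\in[-m,C_l]$ by A1, and $\mathbb E[\kappa_i\mid\mathcal F_{i-1}]\ge\mu$ by (1). Proposition A.1 provides $\lambda>0$ such that
$$\mathbb E[e^{-\lambda\kappa_i}\mid\mathcal F_{i-1}]\le\chi. \tag{10}$$
For $\nu\ge0$, let $U$ be the supremum of $\sum_{j<i\le n}(\nu-\kappa_i)$ over all $n\ge j$ and all schedules in $\mathcal S$ with cuts at $j$ and $n$. Put $U=0$ if there is no such schedule. In either case $U\ge0$.

**Lemma 1.** *Suppose that, for all $j,x,x'$ and all $u\ge0$,*
$$\mathbb P(U>u\mid\mathcal F_j)\le e^{-\lambda u}. \tag{11}$$
*Then $\Delta_N=\sup_{\mathcal S}\|\theta_{[N]}-\theta^\circ_N\|$ satisfies $\|\Delta_N\|_2\le C$. If $\nu>0$, then $\|\Delta_N\|_2\le C\eta_N$, and (6) holds with the supremum over $\mathcal S$ inside the expectations. Here $C$ may depend on $\nu$.*

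*Proof.* **Propagation of a perturbation.** Batch $t$ multiplies the squared distance between the two runs by at most
$$1-2\eta_{N_t}\sum_{i\in\text{batch }t}\kappa_i+(bC_l\eta_{N_t})^2.$$
Since $\sum_i\eta_i^2<\infty$, the distance at a cut $n\ge j$ is at most $\|x-x'\|$ times
$$C\exp\Big(-\nu\sum_tn_t\eta_{N_t}+\sum_t\eta_{N_t}\sum_{i\in\text{batch }t}(\nu-\kappa_i)\Big),$$
where $t$ runs over the batches in $(j,n]$.

In the second sum, replace $\eta_{N_t}$ by $\min(\eta_{N_t},\lambda/4)$. This changes a bounded number of terms by bounded amounts. The new weights are non-increasing, so summation by parts bounds the new sum by $\lambda U/4$. Also, $\eta_{N_t}\ge b^{-\alpha}\eta_i$ for $i$ in batch $t$, and (11) gives $\mathbb E[e^{\lambda U/2}\mid\mathcal F_j]\le2$.

Let $R$ be the largest ratio of the distance at $n$ to $\|x-x'\|$, over the schedules in $\mathcal S$ with cuts at $j$ and $n$. Set $R=0$ if there is none or if $x=x'$. We have shown that
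$$\mathbb E[R^2\mid\mathcal F_j]^{1/2}\le C\exp\Big(-\nu b^{-\alpha}\sum_{j<i\le n}\eta_i\Big). \tag{12}$$

**Local error.** By A1, A2 and (4), $\|\nabla l_i(\theta^\circ_{i-1})\|_2\le C$, so $\|\theta^\circ_i-\theta^\circ_{i-1}\|_2\le C\eta_i$. For $a\in\mathcal A$ with $a\le j$, the vector $e_{j,a}=\Psi_{j-a,j}(\theta^\circ_{j-a})-\theta^\circ_j$ equals
$$\sum_{j-a<i\le j}\Big[(\eta_i-\eta_j)\nabla l_i(\theta^\circ_{i-1})+\eta_j\big(\nabla l_i(\theta^\circ_{i-1})-\nabla l_i(\theta^\circ_{j-a})\big)\Big].$$
Since $\eta_i-\eta_j\le C\eta_j/j\le C\eta_j^2$, we get $\|e_{j,a}\|_2\le C\eta_j^2$.

**Telescoping.** We use the classical global-error decomposition for one-step schemes (Hairer et al., 1993). Suppose $N_t=n$, and let $\Psi^{>s}$ be the composition of the batch maps $s+1,\dots,t$. Then
$$\theta_t-\theta^\circ_n=\sum_{s=1}^t\Big[\Psi^{>s}\big(\theta^\circ_{N_s}+e_{N_s,n_s}\big)-\Psi^{>s}\big(\theta^\circ_{N_s}\big)\Big].$$
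Apply (12) with $x=\theta^\circ_j+e_{j,a}$ and $x'=\theta^\circ_j$, and sum over all pairs $(j,a)$. The supremum of $\|\theta_t-\theta^\circ_n\|$ over schedules in $\mathcal S$ with a cut at $n$ then has $L^2$ norm at most
$$C\sum_{j\le n}\eta_j^2\exp\Big(-\nu b^{-\alpha}\sum_{j<i\le n}\eta_i\Big).$$
This is bounded, and by Proposition A.2 it is at most $C\eta_n$ when $\nu>0$. The last cut $N'\le N$ lies in $(N-b,N]$, and the increments of $\theta^\circ$ there have $L^2$ norm at most $C\eta_N$. This proves both bounds on $\Delta_N$.

**Averaging.** Since $\bar\theta_{[N]}=\frac1{N'}\sum_{i<N'}\theta_{[i]}$, every schedule in $\mathcal S$ satisfies
$$\|\bar\theta_{[N]}-\theta^*\|\le\frac1{N-b+1}\Big(N\|\bar\theta^\circ_N-\theta^*\|+\sum_{i<N}\Delta_i+\sum_{N-b<i<N}\|\theta^\circ_i-\theta^*\|\Big).$$
Take $L^2$ norms and use (4) and $\sum_{i\le N}\eta_i\le CN^{1-\alpha}$. □

*Proof of Theorem 1.* Choose $\nu>0$ with $e^{\lambda\nu}\chi=1$. On the $\mathcal F_j$-measurable event that $j$ is a cut, (10) shows that $\exp(\lambda\sum_{j<i\le n}(\nu-\kappa_i))$ is a non-negative supermartingale in $n$. Its maximal inequality gives (11), and Lemma 1 applies. □

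### 6.2. Proofs for Section 3

*Proof of Theorem 2.* Choose $\nu\ge0$ with $\sum_{n\in\mathcal A}(e^{\lambda\nu}\chi)^n=1$. Then $\nu>0$ if $\mathcal K<1$.

For a finite sequence $S$ in $\mathcal A$ with sum $|S|$, use $S$ as the continuation after $j$ and put $Y_S=\exp(\lambda\sum_{j<i\le j+|S|}(\nu-\kappa_i))$. By (10), appending a batch of size $n$ gives
$$\mathbb E[Y_{Sn}\mid\mathcal F_{j+|S|}]\le(e^{\lambda\nu}\chi)^nY_S.$$
Let $p_k(S)$ be the probability, given $\mathcal F_{j+|S|}$, that some extension $S'$ of $S$ by at most $k$ batches has $Y_{S'}\ge e^{\lambda u}$. We claim that $p_k(S)\le Y_Se^{-\lambda u}$.

This is clear if $k=0$ or if $Y_S\ge e^{\lambda u}$. Otherwise, a union bound and induction on $k$ give
$$p_k(S)\le\sum_{n\in\mathcal A}\mathbb E[p_{k-1}(Sn)\mid\mathcal F_{j+|S|}]\le Y_Se^{-\lambda u}\sum_{n\in\mathcal A}(e^{\lambda\nu}\chi)^n=Y_Se^{-\lambda u}.$$
Taking $S$ empty and $k\to\infty$ proves (11). Lemma 1 and (4) finish the proof. □

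*Proof of Theorem 3.* The cuts in one interval of the stream will be recorded in the iterate. The record then activates one of exponentially many blocks of coordinates, and we choose the cuts so that this block meets negative average curvature in the next interval. Throughout, $N$ is large.

**Constants.** Let $A_B$ be the number of finite sequences in $\mathcal A$ with sum $B$. Since $\mathcal K>1$, some $x<\chi$ has $\sum_{n\in\mathcal A}x^n>1$, and then $\sum_BA_Bx^B=\infty$. Hence $A_B>\chi^{-B}$ for some $B$. Put $h=B^{-1}\log A_B>\log(1/\chi)$. An interval whose length $T$ is a multiple of $B$ has at least $e^{hT}$ *splittings* into batches.

For $0<\varepsilon<\min(m/2,C_l-\mu)$, let $P$ and $Q$ be the laws on $\{-m+\varepsilon,C_l-\varepsilon\}$ with means $\mu$ and $-\varepsilon$. By Proposition A.1, $\mathrm{KL}(Q\|P)\to\log(1/\chi)$ as $\varepsilon\to0$. Fix $\varepsilon,h_0,r$ such that
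$$\mathrm{KL}(Q\|P)<h_0<h,\qquad1<r<h/h_0.$$

**Layout of the stream.** Put $T_k=B\lceil r^kN^\alpha\rceil$, and let $K$ be the largest integer with $\sum_{k=0}^K(b+T_k)\le N/4$. Then $1\le K=O(\log N)$ and $T_K\ge cN$.

The schedule may start with any fixed prefix covering at most $N/4$ observations. It continues with batches of size $b$, and then with
$$\text{trigger }0,\ \text{window }0,\ \dots,\ \text{trigger }K,\ \text{window }K.$$
A *trigger* is one batch of size $b$. *Window* $k$ is an interval of $T_k$ observations, whose splitting $S_k$ we will choose. The number of preceding batches is fixed so that window $K$ ends in $(N-b,N]$. Later batches have size $b$.

All triggers and windows lie in $(N/2,N]$. There, by (8),
$$\eta_-:=c_1N^{-\alpha}\le\gamma_t/n_t\le\eta_+:=2c_2N^{-\alpha}.$$

**The losses.** Let $D=N^3$, and call the elements of $[D]$ *labels*. We build a forest. Its nodes of depth $0$ are the labels. A node $w$ of depth $|w|<K$ has children $(w,J,\Pi)$, where $J\in[D]$ and $\Pi$ is a non-empty subset of $[D]^2$.

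Each node carries a block $x_w=(z_w,v_w,M_w)\in\mathbb R\times\mathbb R^D\times\mathbb R^{D\times D}$, and $\theta=(x_w)_w$. Write $y_{w,J}=(z_{(w,J,\Pi)})_\Pi$ and $u_k=N^{-9(k+1)}$. With $G$ and $c_0$ from Proposition A.3, applied to the $D^2$ entries of $M_w$, define
$$F_J(\theta)=\frac{z_J}N+\sum_w\Big(z_wv_{w,J}+\sum_{J'}v_{w,J'}M_{w,J,J'}\Big)+\frac1{c_0D^2}\sum_{|w|<K}u_{|w|}^2\,G\Big(\frac{M_w}{u_{|w|}},\frac{y_{w,J}}{u_{|w|}}\Big). \tag{13}$$
Within each sum over $w$, different terms involve disjoint variables. Hence $\|\nabla^2F_J\|\le2+1=3$.

Draw independently uniform labels $J_i$, uniform signs $s_i$, and curvatures $c_{i,w}\sim P$. Set
$$l_i(\theta)=\frac12\sum_wc_{i,w}\|x_w\|^2+\frac\varepsilon3s_iF_{J_i}(\theta).$$
These losses are i.i.d. and smooth, and their Hessians have spectrum in $[-m,C_l]$. Their mean is $\frac\mu2\|\theta\|^2$, and $\|\nabla l_i(0)\|=\varepsilon/(3N)$.

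**Dynamics.** Let $E_J$ be spanned by the coordinates $z_J$, $z_{(w,J,\Pi)}$, $v_{w,J}$ and $M_{w,J,J'}$, for all $w,\Pi,J'$. The spaces $E_J$ are mutually orthogonal, and $F_J$ vanishes on $E_J^\perp$. Therefore $\nabla F_J(\theta)\in E_J$ for $\theta\in E_J^\perp$, and at such a point
$$\frac{\partial F_J}{\partial z_J}=\frac1N,\quad\frac{\partial F_J}{\partial v_{w,J}}=z_w,\quad\frac{\partial F_J}{\partial M_{w,J,J'}}=v_{w,J'},\quad\nabla_{y_{w,J}}F_J=\frac{u_{|w|}}{c_0D^2}\nabla_yG\Big(\frac{M_w}{u_{|w|}},0\Big). \tag{14}$$

The labels $J_1,\dots,J_N$ are distinct except with probability $1/(2N)$. We condition on such labels. Since $\theta_0=0$, induction over the batches in $(0,N]$ gives three facts.

1. The $E_{J_i}$ component of the iterate is zero until the batch containing $i$ is processed.
2. That batch, say batch $t$, sets this component to $-\frac\varepsilon3\frac{\gamma_t}{n_t}s_i\nabla F_{J_i}(\theta_{t-1})$.
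3. Each later batch $t$ multiplies those of its coordinates that lie in block $w$ by $f_{t,w}=1-\frac{\gamma_t}{n_t}\sum_{i'\in\text{batch }t}c_{i',w}$.

For batches in $(N/2,N]$, we have $|f_{t,w}-1|\le bC_l\eta_+\le1/2$.

**Reading the cuts.** Let $J^k$ be the label of the first observation of trigger $k$. Define
$$\Pi(S_k)=\{(J_i,J_j):i,j\text{ in window }k,\text{ and the batch of }j\text{ precedes the batch of }i\}.$$
This set is non-empty and determines $S_k$. Put $w_0=J^0$ and $w_{k+1}=(w_k,J^{k+1},\Pi(S_k))$.

Write $w=w_k$, and suppose $z_w\ne0$ just after trigger $k$. Since $z_w$ was zero earlier, (14) shows that $v_w$ and $M_w$ are still zero at that time.

During window $k$, observation $j$ sets $v_{w,J_j}$ to a non-zero multiple of $z_w$. Observation $i$ copies a multiple of $v_w$, as it stood at the start of its batch, into row $J_i$ of $M_w$. So at the end of the window, the support of $M_w$ is exactly $\Pi(S_k)$.

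Once set, all coordinates of the block are multiplied by the same factors. Each of the two copying steps gives a ratio of at least $\frac\varepsilon3\eta_-/f_{t,w}\ge\varepsilon\eta_-/6$. Hence, at the end of the window, the non-zero entries satisfy
$$|M_{w,J,J'}|\ge(\varepsilon\eta_-/6)^2|z_w|. \tag{15}$$
If $k<K$ and the right-hand side is at least $u_k$, then (14) and Proposition A.3 give, just after trigger $k+1$,
$$|z_{w_{k+1}}|\ge\frac{\varepsilon\eta_-u_k}{3c_0D^2}\ge cN^{-\alpha-6}u_k. \tag{16}$$

**Choosing the cuts.** Every splitting $S_0$ is called *good*. For $k\ge1$, given $S_0,\dots,S_{k-1}$, call $S_k$ *good* if
$$\sum_{i\in\text{window }k}\eta_{(i)}\,c_{i,w_k}\le-\tfrac\varepsilon2\eta_-T_k,$$
where $\eta_{(i)}=\gamma_t/n_t$ for the batch $t$ containing $i$. These weights are determined by the schedule. Call $w_k$ *lucky* if at least half of the splittings of window $k$ are good. In particular, $w_0$ is lucky.

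Let $k\ge1$, fix $S_0,\dots,S_{k-1}$, and suppose for a moment that the $T_k$ curvatures $c_{i,w_k}$ have law $Q$. By Chebyshev's inequality, each fixed $S_k$ fails to be good with probability $O(1/T_k)$. By Markov's inequality, $w_k$ is then lucky with probability $1-O(1/T_k)$. Under the same law, the log-likelihood ratio of $Q^{\otimes T_k}$ to $P^{\otimes T_k}$ is at most $h_0T_k$ with probability $1-O(1/T_k)$. Changing measure back to $P$ gives
$$\mathbb P(w_k\text{ is lucky})\ge\tfrac12e^{-h_0T_k}.$$

Now suppose that $S_0,\dots,S_{k-2}$ have been chosen so that $w_{k-1}$ is lucky, using only the labels and the curvatures at depths below $k$. There are at least $\frac12e^{hT_{k-1}}$ good choices of $S_{k-1}$, and this set of choices depends on the same information. They lead to distinct nodes $w_k$, whose curvatures are independent of each other and of that information. The conditional probability that none is lucky is at most
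$$\exp\big(-\tfrac14e^{hT_{k-1}-h_0T_k}\big)\le N^{-2},$$
because $rh_0<h$ implies $hT_{k-1}-h_0T_k\ge cN^\alpha$.

We choose a good $S_{k-1}$ with lucky $w_k$ for $k=1,\dots,K$, and finally a good $S_K$. Including the labels, the procedure fails with probability at most $1/(2N)+KN^{-2}\le1/N$.

**Final bound.** Trigger $0$ gives $|z_{w_0}|\ge\varepsilon\eta_-/(3N)$. Since $\eta_+T_0\le C$, window $0$ reduces this by at most a constant factor. The right-hand side of (15) is then at least $cN^{-1-3\alpha}\ge u_0$.

For $k\ge1$, use $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. A good splitting gives
$$\prod_{t\in\text{window }k}f_{t,w_k}\ge\exp\big(\tfrac\varepsilon2\eta_-T_k-T_k(bC_l\eta_+)^2\big)\ge\exp\big(\tfrac\varepsilon4\eta_-T_k\big)\ge1.$$
If (16) holds for $w_k$, the right-hand side of (15) at the end of window $k$ is therefore at least $cN^{-3\alpha-6}u_{k-1}\ge u_k$. By induction, (16) holds for $w_1,\dots,w_K$. At the end of window $K$,
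$$|z_{w_K}|\ge u_K\exp\big(\tfrac\varepsilon4\eta_-T_K\big)\ge\exp\big(cN^{1-\alpha}-C\log^2N\big).$$

This coordinate is zero until trigger $K$ is processed, and keeps its sign afterwards. At the last query point it has at least half of its final size. Its value in $\bar\theta_{[N]}$ thus has modulus at least $|z_{w_K}|/(2N)$. Decreasing $c$ gives (9). □

*Proof of Corollary 1.* Take the direct sum of independent copies of the examples for the horizons $N^{(k)}=4^kN_*$, $k\ge0$. The curvature bounds and the mean are preserved. The gradient at zero is bounded, because $\sum_k(N^{(k)})^{-2}<\infty$. Given a schedule, the components evolve separately.

Construct the schedule one horizon at a time, splitting arbitrarily whenever a construction fails. The part built for $N^{(k)}$ ends at a deterministic cut no later than $N^{(k+1)}/4$, and it is independent of component $k+1$. It can therefore serve as the prefix in the next construction. The failure probabilities are summable, so the Borel–Cantelli lemma applies. □

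*Proof of Corollary 2.* The merged sizes lie in $\{a,\dots,a+b-1\}$, whose sum (7) is at most $b\chi^a$. By Proposition A.1, $\chi\le e^{-\mu^2/(2C_l^2)}$, so $b\chi^a<1$. Apply Theorem 2. □

## A. Technical Proofs

**Proposition A.1.** *Let $p=(\mu+m)/(C_l+m)$ and $q=m/(C_l+m)$. Then*
$$\log(1/\chi)=\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p)\big)\ge\mu^2/(2C_l^2).$$
*Moreover, there is $\lambda>0$ such that $\mathbb Ee^{-\lambda\kappa}\le\chi$ for every random variable $\kappa\in[-m,C_l]$ with $\mathbb E\kappa\ge\mu$.*

*Proof.* By (7), $\chi=(p/q)^q((1-p)/(1-q))^{1-q}$, which is the stated identity. Pinsker's inequality bounds the divergence below by $2(p-q)^2\ge\mu^2/(2C_l^2)$.

By convexity, $\mathbb Ee^{-\lambda\kappa}\le pe^{-\lambda C_l}+(1-p)e^{\lambda m}$ for $\lambda>0$. The right-hand side equals $\chi$ when $e^{\lambda(C_l+m)}=p(1-q)/(q(1-p))$, and this ratio exceeds one. □

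**Proposition A.2.** *For $\eta_i=C_\gamma i^{-\alpha}$ and $\omega>0$, there is $C_\omega$ such that*
$$\sum_{j\le n}\eta_j^2\exp\Big(-\omega\sum_{j<i\le n}\eta_i\Big)\le C_\omega\eta_n.$$

*Proof.* The terms with $j\le n/2$ contribute at most $C\exp(-\omega n\eta_n/2)$. For $j>n/2$, we have $\eta_j\le2\eta_n$ and $\sum_{j<i\le n}\eta_i\ge(n-j)\eta_n$. These terms contribute at most $4\eta_n^2/(1-e^{-\omega\eta_n})$. Both bounds are $O(\eta_n)$. □

**Proposition A.3.** *There is an absolute constant $c_0$ with the following property. For each integer $n\ge1$ there is a $C^\infty$ function $G(M,y)$, where $M\in\mathbb R^n$ and $y$ is indexed by the non-empty subsets of $[n]$, such that*
$$\|\nabla^2G\|\le c_0n,\qquad G(M,0)=0,\qquad\nabla_yG(0,0)=0.$$
*If $M$ has support $\Pi\neq\emptyset$ and its non-zero entries have modulus at least one, then $\nabla_yG(M,0)$ is the basis vector indexed by $\Pi$.*

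*Proof.* Fix a smooth $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\varphi=\pi/2$ outside $(-1,1)$. Define the unit vector
$$\Phi(M)=\bigotimes_{j=1}^n\big(\cos\varphi(M_j),\sin\varphi(M_j)\big),$$
whose coordinates are indexed by the subsets of $[n]$. For $M$ as in the statement, $\Phi(M)$ is the basis vector indexed by $\Pi$. The vector $\Phi(0)$ is the one indexed by $\emptyset$.

Differentiating in $M_j$ multiplies $\Phi$ by $\varphi'(M_j)$ and rotates its $j$-th factor by a right angle. For a unit direction $v$, the first and second derivatives of $\Phi$ therefore have norms $O(\|v\|_1)=O(\sqrt n)$ and $O(1+\|v\|_1^2)=O(n)$.

Let $\psi(y)=y/\sqrt{1+\|y\|^2}$. In every dimension, $\psi$ and its first two derivatives have norms at most $1$, $1$ and $6$. Also, $\psi(0)=0$ and its derivative at zero is the identity. The function $G(M,y)=\sum_{\Pi\ne\emptyset}\psi_\Pi(y)\Phi_\Pi(M)$ has all the required properties. □
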